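# Adaptation Distance on Arbitrary Causal Graphs: The True Model Wins on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

After an intervention, a model fitted to the old distribution must travel some distance in parameter space. Le Priol et al. (2021) used this distance to measure adaptation speed for two variables with $K$ categories. They proved that the causal model wins by a factor $K$ when the cause is the target, and that it can lose when the effect is the target. We extend their inequality to all directed acyclic graphs, with the optimal constant. We then show that the gains outweigh the losses: when the target is chosen uniformly at random, the true graph is the unique minimizer of the expected distance in its Markov equivalence class. This holds for any number $n$ of variables under Gaussian and sparse Dirichlet priors. It holds under every centered, square-integrable prior with i.i.d. rows and a positive density when $n\le K$, and this threshold is exact for $K\ge6$. For small isotropic interventions it holds at every reference distribution. We also prove versions for normal variables, including the Cholesky parametrization.

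## 1 INTRODUCTION

An agent whose environment changes must repair its model from few samples. If the change is an intervention and the model follows the causal graph, a single mechanism needs repair. Bengio et al. (2020) conjectured that the causal model therefore adapts fastest. They proposed to select a graph by averaging its adaptation speed over many unknown interventions.

Le Priol et al. (2021) studied this conjecture for a pair $X\to Y$. Their measure of speed is the squared distance $\delta$ between the parameters before and after the intervention. For categorical variables, their main result is
$$\delta_{\rm anticausal}\ge K\,\delta_{\rm causal}\qquad\text{when the target is }X. \tag{1}$$
When the target is $Y$, they showed that the anticausal model can be closer. So the conjecture fails for individual interventions. A learner who averages over interventions needs less, which leads to our question:

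*Is the causal graph the closest to its optimum on average over the target?*

**Contributions.** We answer this question for arbitrary directed acyclic graphs (DAGs).

- Every wrong graph that can represent the causal model loses by a factor of at least $K$ on some target. We give the optimal factor (Theorem 1). The two-variable case is (1).
- Averaged over all targets, including the unfavorable ones, the true graph strictly beats every other Markov equivalent graph. We prove this for three classes of priors (Theorem 2), and without a prior for small interventions (Theorem 3).
- Markov equivalence cannot be dropped, and our condition $n\le K$ for general priors is exact (Proposition 2).
- The average advantage also holds for multivariate normal variables (Theorem 4).

## 2 RELATED WORK

The closest work is Le Priol et al. (2021). Besides (1), they describe which interventions on the effect favor each model. In experiments with two variables, they saw that a balanced average over targets favors the causal model under a dense Dirichlet prior, and they saw no advantage under a sparse one. They prove no statement about this average. Lin et al. (2023) extend the analysis to a pair with one common parent, and their factor $K$ is also a case of Theorem 1. Schwabe et al. (2025) study how the prior and the frequency of each target bias gradient-based discovery for two variables. Wu et al. (2024) compare causal and anticausal domain adaptation with information-theoretic tools.

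Another line of research identifies a graph by detecting or counting the conditionals that change across environments (Tian and Pearl, 2001; Ghassami et al., 2018; Perry et al., 2022). Such counts do not control distances, since many small changes can cost less than one large change.

Our tools are classical: covered edge reversals (Chickering, 1995), the inequality of Efron and Stein (1981), and the likelihood equivalence of Dirichlet and normal-Wishart priors (Heckerman et al., 1995; Geiger and Heckerman, 2002). Our score tables are marginal log-linear parameters in the sense of Bergsma and Rudas (2002). Unit determinants and conservation of entropy have been used to compare the *residuals* of different causal orders (Loh and Bühlmann, 2014; Kpotufe et al., 2014). We apply these ideas to the *parameters*.

## 3 BACKGROUND

**Graphs.** For a DAG $H$ on $\{1,\dots,n\}$, let $\mathrm{pa}_H(j)$ be the parents of $j$, let $k_H(j)$ be their number, and let $\mathrm{fa}_H(j)=\mathrm{pa}_H(j)\cup\{j\}$. The set of positive distributions that factorize along $H$ is $\mathcal M(H)$. The true graph is $G$. A *competitor* is a DAG $H$ with $\mathcal M(G)\subseteq\mathcal M(H)$.

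An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). This holds if and only if a sequence of covered edge reversals turns one into the other (Chickering, 1995). Such a reversal swaps two in-degrees, so equivalent DAGs have the same multiset of in-degrees. They also represent the same distributions.

**Reference and Transfer Distributions.** The reference is $p\in\mathcal M(G)$. An intervention on $i$ replaces the mechanism $p(x_i\mid x_{\mathrm{pa}_G(i)})$ and keeps the others. The result is the transfer distribution $p^*\in\mathcal M(G)$.

**Models.** Model $H$ has one block of parameters $\theta^H_j$ for each mechanism. Its initial distance is
$$\delta_H=\|\theta^H(p^*)-\theta^H(p)\|^2 .$$
We write $\theta=\theta^G(p)$ and $\theta^*=\theta^G(p^*)$, and we let $d$ be the dimension of $\theta$. The change of parameters $\theta^G\mapsto\theta^H$ is denoted by $\Phi$, and its Jacobian matrix in orthonormal bases by $J$.

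## 4 AN OPTIMIZATION PERSPECTIVE

Le Priol et al. (2021) motivate $\delta_H$ by an upper bound on the error of stochastic gradient descent (SGD). In the limit of small steps, the usual descent identity gives a two-sided relation. Take the categorical models defined in the next section. Run gradient flow on the loss $\mathrm{KL}(p^*\|\cdot)$ in the parameters of $H$, starting from $p$. Let $p_t$ be the distribution at time $t$, and let
$$\mathcal R_H=\int_0^\infty \mathrm{KL}(p^*\|p_t)\,dt$$
be the area under the learning curve.

**Proposition 1.** *For every competitor and every intervention,*
$$e^{-\sqrt{2\delta_H}}\,\frac{\delta_H}{4}\;\le\;\mathcal R_H\;\le\;\min\big(2,e^{\sqrt{2\delta_H}}\big)\,\frac{\delta_H}{4}.$$

The proof is in Appendix A. Our results concern $\delta_H$ and, through this proposition, $\mathcal R_H$. We make no claim about SGD with a fixed step size.

## 5 CATEGORICAL VARIABLES

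### 5.1 Definitions

Each variable takes values in $\{1,\dots,K\}$, with $K\ge2$. For a function $f(x)$, let $Q_jf$ be $f$ minus its uniform average over $x_j$. The parameters of node $j$ are the table of mean-zero scores
$$\theta^H_j(p)=Q_j\log p(x_j\mid x_{\mathrm{pa}_H(j)}).$$
This table has one *row* for each of the $K^{k_H(j)}$ parent configurations. Its squared norm is the sum of its squared entries. For $n=2$, these are the parameters and distances of Le Priol et al. (2021). The map $\Phi$ is a composition of linear and log-sum-exp maps, so it is smooth and globally Lipschitz.

### 5.2 Distance after Intervention

Call node $i$ *enlarged* if $\mathrm{pa}_G(i)\subsetneq\mathrm{pa}_H(i)$. For such a node, set $r_i=K^{k_H(i)-k_G(i)}\ge K$.

**Theorem 1.** *Every competitor $H\neq G$ has an enlarged node. For every enlarged node $i$, every reference and every intervention on $i$,*
$$\delta_H\ge r_i\,\delta_G .$$
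*The constant $r_i$ is optimal for each $(G,H,i)$.*

The proof is in Appendix B.2. The next results use the positive quantity
$$\Gamma=\sum_{i\text{ enlarged}}(K-1)K^{k_G(i)}\,(r_i-1-\log r_i).$$

### 5.3 Distance on Average

Let the target $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. We draw the reference from one of three priors on $\theta$.

- **Gaussian prior.** $\theta\sim\mathcal N(0,\sigma^2\,\mathrm{Id})$ on the space of score tables, for any $\sigma>0$.
- **Sparse prior.** All rows are independent. At a node with $k$ parents, their probability vectors have law $\mathrm{Dir}(\alpha K^{-k}\mathbf 1_K)$, for any $\alpha>0$. This is the BDeu prior.
- **I.i.d. prior.** All rows are i.i.d., with zero expectation, finite variance and an everywhere positive density on the mean-zero score vectors. The *dense prior* $\mathrm{Dir}(\mathbf 1_K)$ is an example.

A *soft* intervention replaces $\theta_I$ by an independent copy. A *hard* intervention replaces all rows of $\theta_I$ by a single independent score vector $s^*$, with $\mathbb Es^*=0$ and $\tau=\mathbb E\|s^*\|^2<\infty$. The experiments of Le Priol et al. (2021) use hard interventions, with the dense prior or the sparse prior with $\alpha=1$.

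**Theorem 2.** *Let $G$ be any DAG and let $H\ne G$ be Markov equivalent to it. Suppose that the prior is*

*(a) Gaussian, or (b) sparse, or (c) i.i.d., with $n\le K$.*

*Then, for both soft and hard interventions,*
$$\mathbb E\,\delta_H>\mathbb E\,\delta_G .$$
*In case (a), the difference is at least $\sigma^2\Gamma/n$.*

The proof is in Appendices B.3 and B.4. With $n=2$, the theorem covers both priors of Le Priol et al. (2021) for every $K$.

The bounds in the proof also give ratios (Appendix B.4). In their dense setting, $\mathbb E\delta_H/\mathbb E\delta_G\ge 3K/(2K+2)$. For a complete DAG and its reversal, with any i.i.d. prior and soft interventions, the ratio is at least $n(1-1/K)^2$.

For small interventions, no prior is needed.

**Theorem 3.** *Let $H\neq G$ be Markov equivalent to $G$. At every reference,*
$$\|J\|_F^2\ge d+\Gamma .$$
*Consequently, if the intervention adds $\varepsilon$ times a standard Gaussian table to $\theta_I$, then as $\varepsilon\to0$,*
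$$\mathbb E[\delta_H-\delta_G]\ge\frac{\varepsilon^2\Gamma}{n}-o(\varepsilon^2),\qquad \mathbb E[\mathcal R_H-\mathcal R_G]\ge\frac{\varepsilon^2\Gamma}{4n}-o(\varepsilon^2).$$

The reason is that $\Phi$ preserves volume. If it shortens some directions, it must stretch others, and the stretching dominates in mean square. The proof is in Appendix B.3.

### 5.4 Limits of the Causal Advantage

**Proposition 2.**

1. *For every $K\ge6$ and $n>K$, there are Markov equivalent DAGs $G,H$ on $n$ nodes and an i.i.d. prior with $\mathbb E\delta_H<\mathbb E\delta_G$. This holds for soft interventions, and for hard ones with $s^*$ distributed as a row.*
2. *For every $K\ge2$, there are a DAG $G$ and a non-equivalent competitor $H$ with $\|J\|_F^2<d$ at the uniform reference. For this pair, $\mathbb E\delta_H<\mathbb E\delta_G$ under soft interventions and a Gaussian prior with small $\sigma$.*

The constructions are in Appendix C. The prior in part 1 is not the dense prior. For the dense prior with $n>K$, we prove only that $\mathbb E\delta_H\ge0.83\,\mathbb E\delta_G$ for all equivalent $H$ (Appendix B.4).

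## 6 MULTIVARIATE NORMAL VARIABLES

Now let $X_i\in\mathbb R^K$. Given its parents, $X_i$ is normal with precision $\Lambda_i$ and mean $\Lambda_i^{-1}(\eta_i+B_ix_{\mathrm{pa}(i)})$. The *natural parameters* are $(\eta_i,B_i,\Lambda_i)$. The *Cholesky parameters* are $(L_i^{-1}\eta_i,L_i^{-1}B_i,L_i)$, where $L_i$ is the lower Cholesky factor of $\Lambda_i$. Matrices carry the Frobenius norm.

For $n=2$, Le Priol et al. (2021) prove $\delta_H\ge\delta_G$ in natural parameters when the target is the cause. They observe that the inequality can fail for the other target, and also in Cholesky parameters. On average, it holds in both parametrizations.

We use the *normal-Wishart prior* of Geiger and Heckerman (2002). Draw a joint normal law with precision $W\sim\mathrm{Wishart}(\nu,\mathrm{Id}_{nK})$ and mean $\mu\mid W\sim\mathcal N(0,(\kappa W)^{-1})$, where $\nu>nK-1$ and $\kappa>0$. The prior of a mechanism is the law of the corresponding conditional, and different mechanisms are drawn independently.

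**Theorem 4.** *Let $H\ne G$ be Markov equivalent to $G$, and let the target be uniform.*

1. *Under the normal-Wishart prior and soft interventions, $\mathbb E\delta_H>\mathbb E\delta_G$ in both natural and Cholesky parameters. In natural parameters, this also holds for independent, square-integrable hard interventions $\theta_i^*=(\eta^*,0,\Lambda^*)$ with $\mathbb E\theta_i^*=\mathbb E\theta_i$.*
2. *In natural parameters, $\|J\|_F^2\ge d$ at every reference. The inequality is strict if $X_i$ and $X_j$ are dependent given $X_{\mathrm{pa}_G(i)}$ for every edge $i\to j$ of $G$, and in particular under faithfulness.*

The proof is in Appendix D.

## Conclusion

A wrong graph can start closer to its optimum after a particular intervention. Under the priors studied here, the true graph is nevertheless strictly closest on average within its equivalence class. This gives the fastest-to-adapt criterion a guarantee on arbitrary graphs, and Proposition 2 shows where that guarantee stops. Two questions remain open. Does Theorem 2 hold for the dense prior when $n>K$? Does the average advantage persist for SGD with a tuned step size?

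## A CATEGORICAL OPTIMIZATION

*Proof of Proposition 1.* Let $w$ be the current parameter of $H$ and $w^*$ its optimum. Let $L(w)$ be the KL loss and $S(w)=\langle\nabla L(w),w-w^*\rangle$.

Consider a row with parent configuration $u$, optimal value $s$ and current value $s+\Delta$. Let $V(a)$ be the variance of the entries of $\Delta$ under the distribution with scores $s+a\Delta$. By Taylor's formula, this row contributes
$$p^*(u)\int_0^1(1-a)V(a)\,da\ \text{ to }L,\qquad p^*(u)\int_0^1V(a)\,da\ \text{ to }S .$$
Hence $L\le S$, and $S$ is continuous and positive away from $w^*$. Along the flow, $\frac{d}{dt}\|w-w^*\|^2=-2S$. So the distance decreases to zero, and $\int_0^\infty S\,dt=\delta_H/2$.

For $a,a'\in[0,1]$, the ratio of the two distributions is at most $e^{\max\Delta-\min\Delta}\le e^{\sqrt{2\delta_H}}$. A variance is a minimum of mean squared deviations, so $V(a)\le e^{\sqrt{2\delta_H}}V(a')$. Therefore $e^{-\sqrt{2\delta_H}}S/2\le L\le e^{\sqrt{2\delta_H}}S/2$. Integrating over time finishes the proof. ∎

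## B CATEGORICAL ANALYSIS

Write $|f|^2$ for the uniform average of $f^2$ over $\{1,\dots,K\}^n$. The $Q_j$ are commuting orthogonal projections for this norm. A table $t$ with $k$ parents has $\|t\|^2=K^{k+1}|t|^2$.

Throughout, $f=\log(p^*/p)$. After an intervention on $i$, the function $f$ depends only on $x_{\mathrm{fa}_G(i)}$, and $Q_if=\theta_i^*-\theta_i$.

### B.1 Switching Direction

**Lemma 1.** *Let $p,p^*\in\mathcal M(H)$, and suppose that $f$ depends only on $x_A$. If $m$ is the last element of $A$ in a topological order of $H$, then*
$$\theta_m^H(p^*)-\theta_m^H(p)=Q_mf .$$

*Proof.* Summing $p^*=pe^f$ over the variables after $m$ gives $p^*(x_{\le m})=p(x_{\le m})e^f$. So $\log p^*(x_m\mid x_{<m})-\log p(x_m\mid x_{<m})$ equals $f$ plus a function of $x_{<m}$. These conditionals are the mechanisms of $m$ in $H$. Apply $Q_m$. ∎

Given a topological order of $H$, let $m(i)$ be the last element of $\mathrm{fa}_G(i)$.

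**Lemma 2.** *For every competitor $H$ and every $i$, we have $\mathrm{fa}_G(i)\subseteq\mathrm{fa}_H(m(i))$.*

*Proof.* Start from the uniform distribution and give node $i$ the table
$$t=\prod_{j\in\mathrm{fa}_G(i)}\big(\mathbf 1\{x_j=1\}-1/K\big).$$
For $j\in\mathrm{fa}_G(i)$ we have $Q_iQ_jQ_{m(i)}f=Q_jQ_{m(i)}t=t\ne0$. Thus $Q_{m(i)}f$ depends on $x_j$. By Lemma 1, it is a function of $x_{\mathrm{fa}_H(m(i))}$. ∎

**Lemma 3.** *If $H$ is equivalent to $G$, then $\Phi$ is a diffeomorphism with $|\det J|=1$. It maps the sparse prior of $G$ to the sparse prior of $H$.*

*Proof.* It suffices to reverse one covered edge $X\to Y$. Only the tables of $X$ and $Y$ change. They transform separately for each configuration $u$ of the $k$ common parents, so fix $u$.

Let $\Psi$ map the scores $(s_X,s_{Y|X})$ to the $K\times K$ array $\log p(x,y\mid u)$ minus its mean. With $A(x)=\log\sum_ye^{s_{y|x}}$,
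$$\Psi(s_X,s_{Y|X})(x,y)=(s_X-Q_XA)(x)+s_{y|x}.$$
Since $A$ depends only on $s_{Y|X}$, this is a shear followed by a fixed linear isomorphism. So $\Psi$ is a diffeomorphism with constant Jacobian determinant. The reversal is $\Psi^{-1}\circ T\circ\Psi$, where $T$ transposes the array. Its determinant is therefore $\pm1$.

By the factorization property of the Dirichlet law (Heckerman et al., 1995), the rows indexed by $u$ follow the sparse prior if and only if $p(\cdot,\cdot\mid u)\sim\mathrm{Dir}(\alpha K^{-k-1}\mathbf 1_{K^2})$. This law is invariant under transposition. ∎

### B.2 Intervention on an Enlarged Node

*Proof of Theorem 1.* Let $i$ be the first node, in a topological order of $G$, whose parent sets in $G$ and $H$ differ. The set of earlier nodes is closed under taking $H$-parents. These nodes can therefore come first in a topological order of $H$. For this order $m(i)=i$, and Lemma 2 shows that $i$ is enlarged.

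Now let $i$ be any enlarged node. Then $m(i)=i$ in every topological order of $H$. For an intervention on $i$, Lemma 1 gives
$$\Phi_i(\theta^*)-\Phi_i(\theta)=\theta^*_i-\theta_i\quad\text{as functions of }x. \tag{2}$$
Each row on the right appears $r_i$ times in the table on the left. Hence $\delta_H\ge r_i\delta_G$.

For optimality, start from the uniform distribution and give $X_i$ a non-uniform law that ignores its parents. The variables stay independent, so only table $i$ changes in either model, and equality holds. ∎

The next lemma is the source of strict inequalities.

**Lemma 4.** *Let $H\neq G$ be equivalent to $G$, and let $i$ be enlarged. There are two values $t,t'$ of $\theta_i$ such that*
$$\Phi(t,\theta_{-i})-\Phi(t',\theta_{-i})$$
*vanishes outside block $i$ for one value of $\theta_{-i}$, and does not vanish outside block $i$ for another.*

*Proof.* Let $t,t'$ be distinct mechanisms that ignore the parents of $i$. If all other mechanisms also ignore their parents, the variables are independent and only block $i$ changes.

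Next take $j\in\mathrm{pa}_H(i)\setminus\mathrm{pa}_G(i)$. The skeletons agree, so $i\to j$ in $G$. Let $X_j$ copy $X_i$ with probability $1/2$ and be uniform otherwise. Switching from $t$ to $t'$ now changes the law of $X_j$. In $H$, this law is determined by the blocks of $j$ and its ancestors, and $i$ is not among them. ∎

### B.3 Intervention on a Random Node

Fix an equivalent $H\ne G$. For a random vector, $\mathrm{Var}$ denotes the trace of the covariance matrix. Set
$$v_i=\mathrm{Var}\,\theta_i,\qquad V_i=\mathbb E\,\mathrm{Var}\big(\Phi(\theta)\mid\theta_{-i}\big).$$
All three priors have independent blocks, zero expectation, finite variance and full support.

**Lemma 5.** *For soft interventions,*
$$n\,\mathbb E\delta_G=2\sum_iv_i,\qquad n\,\mathbb E\delta_H=2\sum_iV_i .$$
*For hard interventions, with $N=\sum_iK^{k_G(i)}=\sum_iK^{k_H(i)}$,*
$$n\,\mathbb E\delta_G=\sum_iv_i+N\tau,\qquad n\,\mathbb E\delta_H\ge\sum_iV_i+N\tau .$$

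*Proof.* For independent vectors $Z$ and $Z'$,
$$\mathbb E\|Z-Z'\|^2=\mathrm{Var}Z+\mathrm{Var}Z'+\|\mathbb EZ-\mathbb EZ'\|^2 .$$
Given $I=i$ and $\theta_{-i}$, the parameters before and after the intervention are independent. This yields the soft case and the hard formula for $G$. For hard interventions it also yields
$$\mathbb E[\delta_H\mid I=i]\ge V_i+\mathbb E\,\mathrm{Var}\big(\Phi(\theta^*)\mid\theta_{-i},I=i\big).$$
Two values $s,s'$ of $s^*$ give distributions whose log-ratio depends on $x_i$ alone. By Lemma 1 with $A=\{i\}$, their $H$-tables at $i$ differ by $s-s'$ in each of the $K^{k_H(i)}$ rows. So the last term is at least $K^{k_H(i)}\tau$. ∎

To prove Theorem 2, it now suffices to compare $\sum_iV_i$ with $\sum_iv_i=\mathrm{Var}\,\theta$.

**Lemma 6.** $\sum_iV_i>\mathrm{Var}\,\Phi(\theta)$.

*Proof.* We use the Hoeffding decomposition $\Phi=\sum_S\Phi^{(S)}$ over the independent blocks, where $\Phi^{(S)}$ depends only on $\theta_S$. It satisfies (Efron and Stein, 1981)
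$$\mathrm{Var}\,\Phi=\sum_{S\ne\emptyset}\mathbb E\|\Phi^{(S)}\|^2,\qquad\sum_iV_i=\sum_S|S|\,\mathbb E\|\Phi^{(S)}\|^2 .$$
If the two sums were equal, $\Phi$ would almost surely be a sum of functions of single blocks. For an independent copy $\theta'$, we would then have almost surely
$$\Phi(\theta_i,\theta_{-i})-\Phi(\theta_i',\theta_{-i})=\Phi(\theta_i,\theta'_{-i})-\Phi(\theta_i',\theta'_{-i}).$$
By continuity and full support, this identity would hold everywhere. That contradicts Lemma 4. ∎

*Proof of Theorem 2(b).* By Lemma 3, $\Phi(\theta)$ follows the sparse prior of $H$. Under a sparse prior, the variance of a table depends only on the in-degree of its node. The in-degrees of $G$ and $H$ agree as multisets, so $\mathrm{Var}\,\Phi(\theta)=\mathrm{Var}\,\theta$. Apply Lemmas 5 and 6. ∎

The next two proofs share an elementary fact. Suppose that $c_1,\dots,c_d>0$ have product at least $1$. Suppose also that there are disjoint groups of indices, one of size $(K-1)K^{k_G(i)}$ for each enlarged $i$, on which $c_a\ge r_i$. Then
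$$\sum_ac_a=d+\sum_a\log c_a+\sum_a(c_a-1-\log c_a)\ge d+\Gamma, \tag{3}$$
because $c-1-\log c$ is nonnegative and increases on $[1,\infty)$.

*Proof of Theorem 2(a).* For each enlarged $i$, consider the $H$-tables at $i$ that depend only on $x_{\mathrm{fa}_G(i)}$. They form a subspace of dimension $(K-1)K^{k_G(i)}$. Choose an orthonormal basis of the parameter space of $H$ that contains a basis of each of these subspaces. Let $\sigma^2c_a$ be the variance of coordinate $a$ of $\Phi(\theta)$.

By (2), each coordinate in the subspace of $i$ has variance $r_i\sigma^2$ given $\theta_{-i}$. So $c_a\ge r_i$ for these coordinates.

By Lemma 3, $\Phi$ preserves differential entropy $h$. Entropy is subadditive, and the normal law maximizes it at fixed variance. Hence
$$\tfrac d2\log(2\pi e\sigma^2)=h(\Phi(\theta))\le\sum_a\tfrac12\log(2\pi e\sigma^2c_a),$$
that is, $\prod_ac_a\ge1$. By (3), $\mathrm{Var}\,\Phi(\theta)\ge\mathrm{Var}\,\theta+\sigma^2\Gamma$. Apply Lemmas 5 and 6. ∎

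*Proof of Theorem 3.* Choose an orthonormal basis $(e_a)$ adapted to the blocks of $\theta$, and let $c_a=\|Je_a\|^2$. Hadamard's inequality and Lemma 3 give $\prod_ac_a\ge1$. By (2), $c_a\ge r_i$ on the block of each enlarged $i$. So (3) gives $\|J\|_F^2\ge d+\Gamma$.

Since $\Phi$ is smooth and Lipschitz, dominated convergence gives $\mathbb E\delta_H/\varepsilon^2\to\|J\|_F^2/n$, while $\mathbb E\delta_G=\varepsilon^2d/n$. Proposition 1 and dominated convergence give the same limits, divided by $4$, for $\mathcal R_H$ and $\mathcal R_G$. ∎

### B.4 I.i.d. Priors

*Proof of Theorem 2(c).* Fix topological orders of $G$ and $H$, and let $v$ be the variance of a row. Then $v_i=vK^{k_G(i)}$.

*Step 1: a bound for each target.* Apply a soft intervention to $i$. Let $\xi=Q_if$ and $m=m(i)$. By Lemma 1, block $m$ alone gives
$$\delta_H\ge K^{k_H(m)+1}|Q_mf|^2\ge K^{k_H(m)+1}|Q_m\xi|^2 .$$
We have $\mathbb E|\xi|^2=2v/K$. If $m\ne i$, then $Q_m$ subtracts an average of $K$ i.i.d. centered rows, so $\mathbb E|Q_m\xi|^2=(1-1/K)\,2v/K$. Therefore
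$$V_i\ge\begin{cases}vK^{k_H(i)}&\text{if }m(i)=i,\\ v(K-1)K^{k_H(m(i))-1}&\text{if }m(i)\ne i.\end{cases} \tag{4}$$
Fix an enlarged node $i_0$. By Lemma 4, continuity and full support, an intervention on $i_0$ changes another block with positive probability. So (4) is strict at $i_0$. It remains to show that the right sides of (4) sum to at least $\sum_iv_i$.

*Step 2: the losing targets.* Let $b_i$ be the right side of (4) minus $v_i$. Call $i$ *tight* if $m(i)\ne i$ and $\mathrm{fa}_H(m(i))=\mathrm{fa}_G(i)$. A tight node has $b_i=-vK^{k_G(i)-1}$. By Lemma 2, every other node has $b_i\ge0$.

If no node is tight, we are done. Otherwise, let $D\ge1$ be the largest $G$-in-degree of a tight node. Let $i$ be the first tight node of in-degree $D$ in the order of $G$, and put $m=m(i)$.

*Step 3: a compensating target.* Let $c$ be the last element of $\mathrm{pa}_G(i)$ in the order of $G$. We claim that
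$$k_H(m(c))\ge\max\big(D,\ k_G(c)+1\big). \tag{5}$$

First, $c$ is adjacent to every other $a\in\mathrm{pa}_G(i)$. Suppose that it is not adjacent to some such $a$. Since $\mathrm{fa}_G(i)=\mathrm{fa}_H(m)$, the node $m$ is adjacent to all other members of this set, so $m\notin\{a,c\}$. Then $a\to m\leftarrow c$ is a v-structure of $H$, hence of $G$. Thus $m\in\mathrm{pa}_G(i)$ comes after $c$ in $G$, a contradiction.

It follows that $\mathrm{pa}_G(i)\subseteq\mathrm{fa}_G(c)$, so $k_G(c)\ge D-1$. There are two cases.

- If $k_G(c)=D-1$, then $\mathrm{fa}_G(c)=\mathrm{pa}_G(i)$. Hence $m(c)=m$, and $k_H(m)=D$ gives (5).
- If $k_G(c)\ge D$, then $c$ is not tight, by the choice of $D$ and $i$. Suppose that (5) fails. Lemma 2 gives $\mathrm{fa}_H(m(c))=\mathrm{fa}_G(c)$, and so $m(c)=c$. As $m\in\mathrm{fa}_G(c)$ and $c\in\mathrm{fa}_G(i)$, neither of $m,c$ comes after the other in $H$. Thus $m=c$ and $i\in\mathrm{fa}_H(m)=\mathrm{fa}_G(c)$. This is impossible, because $c$ is a parent of $i$ in $G$.

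*Step 4: the sum.* By (5), $c$ is not tight. If $m(c)=c$, then $b_c\ge v(K-1)K^{D-1}$, and at most $n-1$ nodes are tight. If $m(c)\ne c$, then $b_c\ge v(K-2)K^{D-1}$. In that case $c\ne i_0$, so at most $n-2$ nodes are tight. In both cases
$$\sum_jb_j\ge v(K-n)K^{D-1}\ge0 .$$
Lemma 5 finishes the proof. ∎

**The two ratios of Section 5.3.** Bound (4) does not use $n\le K$. For $n=2$ and hard interventions with $\tau=v$, it gives $2\mathbb E\delta_H\ge3Kv$ through Lemma 5, while $2\mathbb E\delta_G=2(K+1)v$. For a reversed complete DAG, it gives $V_i\ge v(K-1)K^{n-2}$ for all $i$, while $\sum_iv_i\le vK^n/(K-1)$.

**The dense prior for all $n$.** Here each row is the orthogonal projection of $K$ i.i.d. log-exponential variables onto a hyperplane. Each variable has variance $\pi^2/6$ and entropy $1+\gamma$, where $\gamma$ is Euler's constant. An orthogonal projection of i.i.d. variables of entropy $h_0$ onto $q$ dimensions has entropy at least $qh_0$ (Zamir and Feder, 1993). So $h(\Phi(\theta))=h(\theta)\ge d(1+\gamma)$. The Gaussian entropy bound gives
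$$\mathrm{Var}\,\Phi(\theta)\ge\frac{d\,e^{1+2\gamma}}{2\pi}=\frac{3e^{1+2\gamma}}{\pi^3}\mathrm{Var}\,\theta\ge0.83\,\mathrm{Var}\,\theta .$$
Lemmas 5 and 6 then give $\mathbb E\delta_H\ge0.83\,\mathbb E\delta_G$.

## C COUNTEREXAMPLES

### C.1 A Chain with More Than $K$ Nodes

*Proof of Proposition 2, part 1.* Isolated nodes contribute equally to both models, so we may take $n=K+1$. Let $G$ be the chain $1\to\dots\to n$, and let $H$ be its reversal.

Let each row be $-M(e_Y-\mathbf 1_K/K)$, where $e_Y$ is a uniformly random coordinate vector. Such a row suppresses one category. Its variance is $v=M^2(1-1/K)$. We keep $K$ fixed and let $M\to\infty$.

*Marginal scores are small.* Let $s_l$ be the mean-zero score vector of the marginal of $X_l$. We claim that for $l\ge2$,
$$\mathbb E\|s_l\|^2\le\rho v,\qquad\rho=K^{2-K}+o(1). \tag{6}$$

All conditional probabilities, and hence all marginal probabilities, lie in $[e^{-M}/K,\,1/(K-1)]$. So every marginal gives mass at least $1/(2K)$ to at least $K-1$ categories. In particular, $\|s_l\|\le\sqrt v+O(1)$ always.

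Choose $K-1$ such categories of $X_{l-1}$, as a function of the earlier tables. With probability $1-K^{2-K}$, the corresponding rows of table $l$ do not all suppress the same category. On this event, every category of $X_l$ has mass at least $1/(2K^2)$, so $\|s_l\|=O(1)$. This proves (6). The argument also applies after any intervention other than a hard one on $l$ itself.

*The distances.* Intervene on $k$. Let $\xi$ be the change of table $k$, let $\bar\xi$ be its average row, and let $g_l$ be the change of $s_l$. All rows have the same normalizing constant, so $f=\xi$. By Bayes' rule,
$$\theta^H_l=Q_l\big[\log p(x_l)+\log p(x_{l+1}\mid x_l)\big]\quad(l<n),\qquad\theta^H_n=s_n .$$
Put $w_l=K$ for $l<n$ and $w_n=1$. For $k\ge2$, table $k-1$ of $H$ changes by $Q_{k-1}\xi$, whose squared norm is $\|\xi\|^2-K\|\bar\xi\|^2$. Hence
$$\delta_H-\delta_G=\begin{cases}(K-1)\|\xi\|^2+\sum_{l\ge2}w_l\|g_l\|^2&\text{if }k=1,\\ -K\|\bar\xi\|^2+\sum_{l\ge k}w_l\|g_l\|^2&\text{if }k\ge2.\end{cases}$$

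For $k=1$, we have $\mathbb E\|\xi\|^2=2v$. For $k\ge2$, a soft intervention has $K\mathbb E\|\bar\xi\|^2=2v$. A hard one has $K\mathbb E\|\bar\xi\|^2=(K+1)v$ and $\mathbb E\|g_k\|^2\le v+\rho v$. All other terms satisfy $\mathbb E\|g_l\|^2\le4\rho v$, by (6).

The terms without $\rho$ sum to $2(K-n)v=-2v$ in the soft case, and to $(K-n)v=-v$ in the hard case. There are at most $n(n+1)/2$ pairs $(k,l)$. So in both cases
$$n\,\mathbb E[\delta_H-\delta_G]\le v\Big(-1+2(K+1)(K+2)K^{3-K}+o(1)\Big).$$
This is negative for $K\ge6$ and large $M$.

Finally, add small independent Gaussian noise to every row and to $s^*$. The row law then has a positive density. The strict inequality persists because $\Phi$ is Lipschitz. ∎

### C.2 A Competitor outside the Equivalence Class

*Proof of Proposition 2, part 2.* For a nonempty set $S$ of nodes, let $\mathcal U_S$ be the space of functions of $x_S$ that are fixed by $Q_j$ for all $j\in S$. These spaces are mutually orthogonal, and $\dim\mathcal U_S=(K-1)^{|S|}$. The tables of node $j$ in $H$ form the sum of the $\mathcal U_S$ with $j\in S\subseteq\mathrm{fa}_H(j)$. By acyclicity, each $S$ occurs for at most one node, which we call $j_H(S)$.

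Near the uniform distribution, in either model, $\log p$ equals a constant plus the sum of the tables, up to second order. So at $\theta=0$, the matrix $J$ moves each component in $\mathcal U_S$, unchanged as a function, from table $j_G(S)$ to table $j_H(S)$. Summing over the sets that occur in $G$,
$$\|J\|_F^2-d=\sum_S(K-1)^{|S|}\Big(K^{k_H(j_H(S))-k_G(j_G(S))}-1\Big). \tag{7}$$

Let $G$ consist of a complete DAG on $(W_1,W_2,W_3,X)$ in this order, roots $U_1,\dots,U_q$, and a node $Z$ with parents $X,U_1,\dots,U_q$. Let $H$ be the DAG of the factorization
$$\Big(\prod_ap(u_a)\Big)\,p(z\mid u)\,p(x\mid z,u)\,p(w_1\mid x)\,p(w_2\mid x,w_1)\,p(w_3\mid x,w_1,w_2).$$
It is a competitor, because $W$ is independent of $(Z,U)$ given $X$ under $G$. It has more edges than $G$, so it is not equivalent.

In (7), the sets that contain $Z$ but not $X$ contribute $-(K-1)^2K^{q-1}$ in total. The set $\{X\}$ contributes less than $(K-1)K^{q-2}$. The sets that contain some $W_a$ contribute a constant $C_K$ that does not depend on $q$. All other sets contribute zero. Thus
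$$\|J\|_F^2-d\le C_K-(K-1)(K^2-K-1)K^{q-2},$$
which is negative for large $q$.

Under the Gaussian prior with soft interventions, dominated convergence gives $n\,\mathbb E[\delta_H-\delta_G]/\sigma^2\to2(\|J\|_F^2-d)<0$ as $\sigma\to0$. ∎

For two variables, (7) equals $(K-1)(K-2+1/K)$, while $\Gamma=(K-1)(K-1-\log K)$. So the gap in Theorem 3 is asymptotically attained as $K\to\infty$.

## D NORMAL ANALYSIS

Two arguments carry over from Appendix B.

First, the proof of Lemma 1 shows that the log-conditional of $m$ changes by $f$ plus a function free of $x_m$. So the natural parameters of $m$ change by the coefficients of the terms of $f$ that involve $x_m$.

Second, Lemma 4 holds in both parametrizations. In its proof, give $t$ and $t'$ different means, and let $X_j$ equal $X_i$ plus standard normal noise. An enlarged node exists by Theorem 1, since this is a property of the graphs alone.

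### D.1 Normal-Wishart Prior

*Proof of Theorem 4, part 1.* We use the following property (Geiger and Heckerman, 2002). Under a normal-Wishart law, for any split of the coordinates into two groups, the parameters of the marginal of the first group are normal-Wishart. They are also independent of the parameters of the conditional of the second group given the first.

The prior of each mechanism has full support, because the map from joint laws to conditionals is continuous and onto. It also has a finite second moment. Indeed, let $(\mu',W')$ be the mean and precision of the marginal of $X_{\mathrm{fa}(i)}$. Then $\Lambda_i$ and $-B_i$ are blocks of $W'$, and $\eta_i$ is a block of $W'\mu'$, whose law given $W'$ is $\mathcal N(0,W'/\kappa)$. For the Cholesky parameters, positivity of the Schur complement gives
$$\|L_i\|_F^2+\|L_i^{-1}B_i\|_F^2\le\operatorname{tr}W',\qquad\|L_i^{-1}\eta_i\|^2\le\mu'^\top W'\mu' ,$$
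and both right sides are integrable.

Consider a covered edge $X\to Y$ with common parents $U$. Apply the property above to the marginal of $(U,X,Y)$. It shows that the conditionals $p(x\mid u)$ and $p(y\mid x,u)$ of a single normal-Wishart draw are independent. The same holds for $p(y\mid u)$ and $p(x\mid y,u)$. So the reversal maps the prior of one graph to the prior of the other. By induction, $\Phi(\theta)$ follows the prior of $H$.

Our normal-Wishart law is invariant under permutations of the nodes. In either parametrization, the variance of a block therefore depends only on its in-degree. Hence $\mathrm{Var}\,\Phi(\theta)=\mathrm{Var}\,\theta$. The proof of Lemma 6 gives $\sum_iV_i>\sum_iv_i$, and the soft case follows as in Lemma 5.

For a hard intervention on $i$ in natural parameters, the equality of expectations gives $\mathbb E[\delta_G\mid I=i]=v_i+\mathrm{Var}\,\theta_i^*$. Two values of $\theta^*_i$ give distributions whose log-ratio depends only on $x_i$. Their $H$-blocks at $i$ thus differ by the same changes of $\eta^*$ and $\Lambda^*$. As in Lemma 5, $\mathbb E[\delta_H\mid I=i]\ge V_i+\mathrm{Var}\,\theta_i^*$. Summing over $i$ finishes the proof. ∎

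### D.2 Switching Direction

*Proof of Theorem 4, part 2.* Consider a covered edge $X\to Y$. Let $z$ stack the constant $1$ and the values of the common parents. Write the natural parameters of $X$ as $(Ez,\Lambda_X)$ and those of $Y$ as $(Bx+Fz,\Lambda_Y)$.

Complete the square, as Le Priol et al. (2021) do for two variables. The reversed mechanisms are $(B^\top y+E'z,\Lambda_X')$ for $X$ and $(F'z,\Lambda_Y')$ for $Y$, where
$$E'=E-B^\top\Lambda_Y^{-1}F,\qquad\Lambda_X'=\Lambda_X+B^\top\Lambda_Y^{-1}B,$$
$$F'=F+B\Lambda_X'^{-1}E',\qquad\Lambda_Y'=\Lambda_Y-B\Lambda_X'^{-1}B^\top .$$
The first line translates $(E,\Lambda_X)$ by a function of $(B,F,\Lambda_Y)$. The second translates $(F,\Lambda_Y)$ by a function of $(B,E',\Lambda_X')$. Both are shears, and $B\mapsto B^\top$ is an isometry. Composing reversals gives $|\det J|=1$. The inequality of arithmetic and geometric means, applied to the squared singular values, gives $\|J\|_F^2\ge d$. Equality holds only if $J$ is orthogonal.

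Suppose that $J$ is orthogonal. Take an enlarged node $i$ and $j\in\mathrm{pa}_H(i)\setminus\mathrm{pa}_G(i)$, so that $i\to j$ in $G$. Move $\eta_i$ in a direction $e$. By the normal form of Lemma 1, the parameter $\eta_i$ of $H$ moves with the same velocity $e$. Since $J$ preserves norms, all other parameters of $H$ have zero velocity. Node $i$ is not an $H$-ancestor of $j$, so $\mathbb EX_j$ has zero velocity.

On the other hand, let $C$ be the coefficient of $X_i$ in the regression of $X_j$ on $X_{\mathrm{fa}_G(i)}$. The move changes neither this regression nor the law of $X_{\mathrm{pa}_G(i)}$. So $\mathbb EX_j$ has velocity $C\Lambda_i^{-1}e$. The dependence assumption says that $C\neq0$, and a suitable $e$ gives a contradiction. ∎
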